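\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1_T}
\newcommand{\be}{\mathbf e}

\title{A Short Proof of the Minimax Rate for Pairwise Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Li and Li for
sparse pairwise fusion in multitask regression.  The model, estimator, tuning
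levels, sample-size condition, and rate are unchanged.  The noise is controlled
by one exponential moment for a single predictor, with no net and no union over
supports.  The design is controlled by rounding each task's error to one fixed
finite set, with no sparse eigenvalues and no sorting.  The only distributional
fact required is the moment generating function of a squared normal variable.
The same tools give the bound for fusion without predictor selection, and a
product prior gives the matching lower bound without packing constructions.
\end{abstract}

\section{INTRODUCTION}

When \(T\) regression tasks use the same \(p\) predictors, a predictor may have
one coefficient in most tasks and other coefficients in a few.
\citet{li2026multitask} measure this structure by the number \(s\) of
predictors that are nonzero in some task and the number \(r\) of coefficients
that deviate from the modal value of their predictor.  Their estimator adds to
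least squares a group penalty and the absolute coefficient differences between
all pairs of tasks.

With \(n\) observations in each task and noise level \(\sigma\), their main
theorem bounds the squared Frobenius error by a constant multiple of
\[
 \frac{\sigma^2}{n}\{s\log(ep/s)+r\log(esT/r)\}
\]
once \(n\) is at least of order \(s\log(ep/s)+\log(pT)\).  They also prove a
minimax lower bound of this order.

The difficulty lies in the logarithms.  The fusion penalty is tuned at the
level \(\sqrt{\log(esT/r)}\), which does not involve \(p\), so it need not
dominate the largest of the \(pT\) noise coordinates.  The original proof
therefore bounds the design and the noise uniformly over families of supports,
and then extends these bounds to matrices that are not sparse.

We replace both uniform arguments by direct calculations.  For the noise, the
squared norm of the part that the penalties fail to absorb is a sum over
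predictors.  Its expectation is unaffected by correlations between predictors.
Within one predictor, the coordinates come from different tasks and are
independent, so their exponential moment factorizes.  For the design, we round
a vector to an average of signed coordinate vectors.  There are few such
averages, and the rounding error depends only on the column norms of the
design.  A chi-square bound at each average therefore suffices.

\paragraph{Two levels of sparsity.}
The closest work is \citet{li2026multitask}, whose proof is the only earlier
one we know for this estimator.  All three theorems below are theirs.  From
their proof we keep the deterministic penalty inequalities, the plan of
thresholding first coordinates and then predictors, and the pooled fit to the
noise in the dense case.  The same form of rate occurs for the sparse group
Lasso.  There \citet{cai2022sparse} use group norms of soft-thresholded vectors
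in a dual certificate, and \citet{li2023sharp} obtain the sharp logarithms by
extending the sorting argument of \citet{bellec2018slope}.

\paragraph{Thresholding and rounding.}
Bounding the expected squared excess over a threshold is a classical device
\citep{donoho1994ideal,stojnic2009various,chandrasekaran2012convex}; see also
\citet{bellec2018noise} on the Lasso with a small tuning parameter.  The
rounding and the count of its outcomes are Maurey's empirical method
\citep{pisier1981remarques,carl1985inequalities}.
\citet{rudelson2013reconstruction} and \citet{oliveira2013lower} use that
method to pass from sparse to restricted eigenvalues, and
\citet{livshyts2021smallest} uses random rounding to build one net that serves
every matrix.  We use Maurey's averages in the latter way.  The resulting
single-task inequality is of the type studied by
\citet{raskutti2010restricted}.

\paragraph{Lower bounds.}
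Priors with one spike in each of several independent blocks are standard in
sparse estimation \citep{johnstone2019gaussian,ghosh2025signal}.  Here, as in
the upper bounds, the individual tools are known.  Our contribution is the
shorter proof that they give together.

Section~\ref{sec:model} fixes the setting, Section~\ref{sec:rates} states the
results, and Section~\ref{sec:discussion} discusses their scope.
Appendix~\ref{app:sparse} contains the entire proof of the main theorem.
Appendices~\ref{app:dense} and~\ref{app:lower} prove its two companions.

\section{MODEL AND METHODS}
\label{sec:model}

The setting is that of \citet{li2026multitask}, with \(T\ge2\).  A matrix
\(H\in\R^{p\times T}\) has rows \(h_j\), indexed by predictors, and columns
\(h^{(t)}\), indexed by tasks.  We write \(\|H\|_1=\sum_{j,t}|h_{j,t}|\) and
\(\|H\|_{2,1}=\sum_j\|h_j\|_2\).  Coordinate vectors are denoted by \(\be_j\).

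\subsection{Multitask Regression}

The data are
\[
 y^{(t)}=X^{(t)}\beta^{*(t)}+e^{(t)},\qquad
 X^{(t)}\in\R^{n_t\times p},\qquad t=1,\ldots,T.
\]
The target is \(B^*=[\beta^{*(1)},\ldots,\beta^{*(T)}]\), and
\(n=\min_tn_t\).

\begin{assumption}[Gaussian design and noise]
\label{ass:design}
All design rows and all errors are mutually independent.  The rows of
\(X^{(t)}\) have law \(N_p(0,\Sigma_t)\), where
\(c_0I_p\preceq\Sigma_t\preceq C_0I_p\) and \(0<c_0\le C_0<\infty\).  The
entries of \(e^{(t)}\) have law \(N(0,\sigma_t^2)\), where
\(0<\sigma_t\le\sigma\).
\end{assumption}

The letter \(C\) denotes a sufficiently large constant that depends only on
\((c_0,C_0)\) and may differ between occurrences.

\subsection{Sharing Class and Estimators}

For integers \(1\le s\le p\) and \(1\le r\le s(T-1)\), let
\[
 \Theta(s,r)=\Bigl\{B\in\R^{p\times T}:\ |\{j:b_j\ne0\}|\le s,\quad
 \sum_{j=1}^p\min_{c\in\R}\|b_j-c\one\|_0\le r\Bigr\}.
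\]
After fixing a modal value in each row, we call the entries that differ from it
\emph{exceptions}.  An estimate \(\widehat B\) is any minimizer, over
\(B=[\beta^{(1)},\ldots,\beta^{(T)}]\), of
\begin{equation}
\label{eq:objective}
 \frac1{2T}\sum_{t=1}^T\frac{\|y^{(t)}-X^{(t)}\beta^{(t)}\|_2^2}{n_t}
 +\lambda\mathcal J(B)+\nu\|B\|_{2,1},\qquad
 \mathcal J(B)=\sum_{j=1}^p\sum_{t<u}|b_{j,t}-b_{j,u}|.
\end{equation}
The method is called sparse pairwise fusion if \(\nu>0\) and pairwise fusion if
\(\nu=0\).

\section{MINIMAX-OPTIMAL ESTIMATION}
\label{sec:rates}

Fix a failure probability \(\delta\in(0,1)\) and any tuning constant
\(A\ge400\,C_0\log(e/\delta)\).

\subsection{Upper Bounds}

The main result is Theorem~3.2 of \citet{li2026multitask}.

\begin{theorem}[Sparse pairwise fusion]
\label{thm:sparse}
Under Assumption~\ref{ass:design}, let \(1\le s\le p\), \(1\le r\le s(T-1)\),
and
\[
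 \lambda^2=A\frac{\sigma^2}{T^4n}\log\frac{esT}{r},\qquad
 \nu^2=A\frac{\sigma^2}{T^2n}
 \left\{\log\frac{ep}{s}+\frac rs\log\frac{esT}{r}\right\}.
\]
Suppose \(n\ge C\{s\log(ep/s)+\log(T/\delta)\}\).  On an event of probability
at least \(1-\delta\), all \(B^*\in\Theta(s,r)\) and all corresponding
minimizers satisfy
\[
 \|\widehat B-B^*\|_F^2\le CA\frac{\sigma^2}{n}
 \left\{s\log\frac{ep}{s}+r\log\frac{esT}{r}\right\}.
\]
\end{theorem}

Their Theorem~3.1 drops the group penalty and allows every predictor to be
active.

\begin{theorem}[Pairwise fusion]
\label{thm:dense}
Under Assumption~\ref{ass:design}, let \(1\le r\le p(T-1)\),
\(k=\min\{p,r\}\), \(\nu=0\), and
\(\lambda^2=A\sigma^2\log(epT/r)/(T^4n)\).  Suppose
\begin{equation}
\label{eq:dense-sample}
 n\ge C\{k\log(ep/k)+\log(T/\delta)\},\qquad nT\ge Cp.
\end{equation}
On an event of probability at least \(1-\delta\), all \(B^*\in\Theta(p,r)\) and
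all corresponding minimizers satisfy
\[
 \|\widehat B-B^*\|_F^2\le CA\frac{\sigma^2}{n}
 \left\{p+r\log\frac{epT}{r}\right\}.
\]
\end{theorem}

The original statements treat \(\delta\) as a constant.  In that case \(A\) is
a constant and \(\log(T/\delta)\) is at most a constant multiple of
\(\log(pT)\), so both statements are recovered over their full parameter
ranges.

\begin{remark}[Where the tuning levels come from]
Standardize the noise coordinates and threshold them at \(\theta\).  For one
predictor, the total squared excess has a log moment generating function at
most of order \(Te^{-\theta^2/4}\).  Taking \(\theta^2\) of order
\(\log(esT/r)\) reduces this to \(r/s\).  A second threshold \(\gamma\),
applied to whole predictors, leaves an expected squared remainder at most of
order \(pe^{r/s-\gamma^2/4}\).  Taking \(\gamma^2\) at least of order
\(\log(ep/s)+r/s\) reduces this to \(s\).  The error rate is the price
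\(r\theta^2+s\gamma^2\) of the two thresholds.
\end{remark}

\subsection{Matching Lower Bound}

The last result is their Theorem~3.3, with an explicit constant.

\begin{theorem}[Minimax lower bound]
\label{thm:lower}
Under Assumption~\ref{ass:design}, let \(n_t=n\), \(\Sigma_t=I_p\), and
\(\sigma_t=\sigma\) for every \(t\).  For \(1\le s\le p\) and
\(1\le r\le s(T-1)\), every estimator \(\widetilde B\) satisfies
\[
 \sup_{B^*\in\Theta(s,r)}\E_{B^*}\|\widetilde B-B^*\|_F^2
 \ge\frac{\sigma^2}{512\,n}
 \left\{s\log\frac{ep}{s}+r\log\frac{esT}{r}\right\}.
\]
\end{theorem}

\section{DISCUSSION}
\label{sec:discussion}

Both proofs of the main theorem combine an optimality inequality with a design
bound and a noise bound.  The saving is in the two bounds.  The original design
argument uses Bernstein's inequality, a sphere net on every support, two-sided
sparse eigenvalues, and a decomposition into sorted blocks.  Here it is one
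union bound followed by the triangle inequality.  The original noise argument
uses those eigenvalues, further nets over nested predictor and coordinate
supports, an auxiliary support size, and two counts of threshold exceedances.
Here it is the moment calculation \eqref{eq:mgf} followed by Markov's
inequality, and it needs only the column norms of the design.

The companions also become shorter.  The dense design bound no longer uses
Schur complements or conditional Wishart laws.  The lower bound no longer uses
codes, a separate hypercube argument, or cases according to the sizes of \(s\)
and \(r\).

The tuning levels still depend on \(s\) and \(r\), and we have not optimized
constants.  The exact pooling result of \citet[Theorem~4.1]{li2026multitask}
concerns a more restrictive model and is not reproved here.

\section*{AI Use Statement}

The proofs and text of this paper were produced by an AI system.

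\appendix

\section{PROOF OF THE SPARSE UPPER BOUND}
\label{app:sparse}

Section~\ref{sec:tools} derives the optimality inequality and states the design
and noise bounds.  The theorem follows in Section~\ref{sec:sparse-proof}, and
the two bounds are proved in Section~\ref{sec:details}.

\subsection{Bounds Used in the Proof}
\label{sec:tools}

Put \(c_1=\sqrt{c_0}/5\) and \(C_1=\sqrt{6C_0}\).  Dividing the responses,
\(B^*\), \(\sigma\), \(\lambda\), and \(\nu\) by one positive number divides
every minimizer by that number.  In both upper-bound proofs we may therefore
assume \(C_1^2\sigma^2/n=1\).  Set
\[
 \theta=\frac{T^2\lambda}4,\qquad \gamma=\frac{T\nu}4,\qquad
 \kappa=\frac{A}{96C_0}\ge4\log(e/\delta).
\]
Let \(W\) be the matrix with columns \(X^{(t)\top}e^{(t)}/n_t\), and define the
seminorms
\[
 f_t(v)=\frac{\|X^{(t)}v\|_2}{\sqrt{n_t}},\qquad
 F(H)=\Bigl\{\sum_tf_t(h^{(t)})^2\Bigr\}^{1/2}.
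\]
Whenever a matrix is named \(H\), the symbols \(a\) and \(G\) denote its task
average and its centered part:
\[
 H=a\one^\top+G,\qquad G\one=0,\qquad
 \|h_j\|_2^2=Ta_j^2+\|g_j\|_2^2.
\]

\paragraph{The optimality inequality.}
This deterministic step follows \citet{li2026multitask}.  Let
\(B^*\in\Theta(s,r)\) and \(H=\widehat B-B^*\).  At most \(rT\) of the
differences in \(\mathcal J(B^*)\) are nonzero, since each nonzero difference
involves an exception.  The differences in \(\mathcal J(H)\) have sum of
squares \(T\|G\|_F^2\le T\|H\|_F^2\).  The triangle and Cauchy--Schwarz
inequalities thus give
\[
 \mathcal J(\widehat B)-\mathcal J(B^*)\ge\mathcal J(H)-2T\sqrt r\,\|H\|_F,
 \qquad
 \|\widehat B\|_{2,1}-\|B^*\|_{2,1}\ge\|H\|_{2,1}-2\sqrt s\,\|H\|_F.
\]
Also \(\mathcal J(H)\ge T\|G\|_1/2\), because
\(Tg_{j,t}=\sum_u(h_{j,t}-h_{j,u})\).  The objective \eqref{eq:objective} is no
larger at \(\widehat B\) than at \(B^*\).  Multiplying it by \(T\) and
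expanding the squares yields
\begin{equation}
\label{eq:basic}
 \tfrac12F(H)^2+2\theta\|G\|_1+4\gamma\|H\|_{2,1}
 \le\langle W,H\rangle+8(\theta\sqrt r+\gamma\sqrt s)\|H\|_F.
\end{equation}

\begin{lemma}[Design bound]
\label{lem:design}
Let \(M\ge1\) and \(1\le k\le p\) be integers with
\(n\ge3Mk\log(ep/k)+\log(8T/\delta)\).  With probability at least
\(1-\delta/4\),
\begin{equation}
\label{eq:columns}
 \max_{j,t}f_t(\be_j)\le C_1
\end{equation}
and, for every \(H\in\R^{p\times T}\),
\begin{equation}
\label{eq:design}
 \|H\|_F\le C_2\left\{F(H)+\frac{\|H\|_{2,1}}{\sqrt{Mk}}\right\},
 \qquad C_2=(1+1/c_1)(1+C_1).
\end{equation}
\end{lemma}

\begin{lemma}[Noise bound]
\label{lem:noise}
Suppose \(\theta^2\ge4\log(esT/r)\) and
\(\gamma^2\ge4\log\{p/(s\delta)\}+4r/s\).  Given any designs satisfying
\eqref{eq:columns}, with conditional probability at least \(1-\delta/2\), every
\(H\) satisfies
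\begin{equation}
\label{eq:noise}
 \langle W,H\rangle\le\theta\|G\|_1+2\gamma\|H\|_{2,1}+8\sqrt s\,\|H\|_F.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:sparse}}
\label{sec:sparse-proof}

\begin{proof}
In our units the tuning levels are
\[
 \theta^2=\kappa\log(esT/r),\qquad
 s\gamma^2=\kappa\{s\log(ep/s)+r\log(esT/r)\}.
\]
They meet the conditions of Lemma~\ref{lem:noise}, and they satisfy
\(\gamma\ge1\) and \(\theta\sqrt r\le\gamma\sqrt s\).  Apply
Lemma~\ref{lem:design} with \(k=s\) and \(M=\lceil(24C_2)^2\rceil\).  Both
lemmas hold on an event of probability at least \(1-\delta\) that does not
involve \(B^*\).

\paragraph{Step 1: Absorb the noise.}
Inserting \eqref{eq:noise} into \eqref{eq:basic} gives
\begin{equation}
\label{eq:sparse-key}
 \tfrac12F(H)^2+2\gamma\|H\|_{2,1}\le24\gamma\sqrt s\,\|H\|_F.
\end{equation}

\paragraph{Step 2: Apply the design bound.}
By \eqref{eq:sparse-key}, \(\|H\|_{2,1}\le12\sqrt s\,\|H\|_F\), so
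\eqref{eq:design} gives \(\|H\|_F\le2C_2F(H)\).  Using \eqref{eq:sparse-key}
again,
\[
 \|H\|_F^2\le4C_2^2F(H)^2\le192\,C_2^2\gamma\sqrt s\,\|H\|_F.
\]
Hence \(\|H\|_F^2\le Cs\gamma^2\).  Multiplying by \(C_1^2\sigma^2/n\) restores
the original units and gives the theorem.
\end{proof}

If \(\lambda\) and \(\nu\) use two different admissible values of \(A\), the
same proof applies with \(24\) replaced by a number depending on their ratio.

\subsection{Proofs of the Design and Noise Bounds}
\label{sec:details}

A standard normal variable \(\xi\) has \(\E e^{u\xi^2}=(1-2u)^{-1/2}\) for
\(u<1/2\).  Markov's inequality with \(u=1/4\) and \(u=-12\) gives
\[
 \Pr(\chi_N^2>6N)\le(\sqrt2\,e^{-3/2})^N\le e^{-N},\qquad
 \Pr(\chi_N^2<N/25)\le(e^{12/25}/5)^N\le e^{-N}.
\]
For fixed \(v\), the variable \(f_t(v)^2\) has the law of
\((v^\top\Sigma_tv)\chi^2_{n_t}/n_t\).  Therefore
\begin{equation}
\label{eq:fixed-vector}
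 \Pr\{f_t(v)>C_1\|v\|_2\}\le e^{-n},\qquad
 \Pr\{f_t(v)<c_1\|v\|_2\}\le e^{-n}.
\end{equation}

\paragraph{Maurey's rounding.}
Let \(\mathcal V(d,m)\) be the set of averages of \(m\) vectors taken, with
repetition, from \(\{0,\pm\be_1,\ldots,\pm\be_d\}\).  It has at most
\(\binom{2d+m}{m}\le\{e(1+2d/m)\}^m\) elements.  For integers \(M\ge1\) and
\(1\le k\le d\), this gives
\begin{equation}
\label{eq:count}
 \log|\mathcal V(d,Mk)|\le Mk\log(3ed/k)\le3Mk\log(ed/k).
\end{equation}
If \(\|x\|_1\le1\) and the \(d\) columns of a matrix \(U\) have norm at most
\(C_1\), then some \(v\in\mathcal V(d,m)\) satisfies
\begin{equation}
\label{eq:round}
 \|x-v\|_2^2+\|U(x-v)\|_2^2\le(1+C_1^2)/m.
\end{equation}
To see this, let \(z=\operatorname{sign}(x_j)\be_j\) with probability
\(|x_j|\), and let \(z=0\) with the remaining probability, so that
\(\E z=x\).  If \(v\) averages \(m\) independent copies of \(z\), the left side
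of \eqref{eq:round} has expectation at most
\(\E(\|z\|_2^2+\|Uz\|_2^2)/m\le(1+C_1^2)/m\).

\begin{proof}[Proof of Lemma~\ref{lem:design}]
By \eqref{eq:fixed-vector}, \eqref{eq:count}, and a union bound, with
probability at least \(1-\delta/4\),
\[
 c_1\|v\|_2\le f_t(v)\le C_1\|v\|_2
 \qquad\text{for all }t\text{ and all }v\in\mathcal V(p,Mk).
\]
This includes \eqref{eq:columns}, since \(\be_j\in\mathcal V(p,Mk)\).  Given
\(t\) and \(x\) with \(\|x\|_1=1\), choose \(v\) by \eqref{eq:round} with
\(U=X^{(t)}/\sqrt{n_t}\).  Then
\[
 \|x\|_2\le\|x-v\|_2+\frac{f_t(x)+f_t(x-v)}{c_1}
 \le C_2\left\{f_t(x)+\frac{\|x\|_1}{\sqrt{Mk}}\right\}.
\]
By homogeneity, the outer inequality holds for all \(x\).  Apply it to each
\(h^{(t)}\) and take the Euclidean norm over \(t\).  The vector
\((\|h^{(t)}\|_1)_t=\sum_j(|h_{j,t}|)_t\) has norm at most \(\|H\|_{2,1}\),
which proves \eqref{eq:design}.
\end{proof}

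\paragraph{Thresholding.}
For \(\tau\ge0\), the bound \(|x_i|\le\tau+(x_i^2-\tau^2)_+^{1/2}\) and
Cauchy--Schwarz give
\begin{equation}
\label{eq:threshold}
 \langle x,z\rangle\le\tau\|z\|_1
 +\Bigl\{\sum_i(x_i^2-\tau^2)_+\Bigr\}^{1/2}\|z\|_2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Define
\[
 \rho_j^2=\max\Bigl\{\frac1T\Bigl(\sum_tw_{j,t}\Bigr)^2,\
 \sum_t(w_{j,t}^2-\theta^2)_+\Bigr\},\qquad
 R^2=\sum_j(\rho_j^2-\gamma^2)_+,
\]
with \(\rho_j,R\ge0\).  Write
\(\langle w_j,h_j\rangle=a_j\sum_tw_{j,t}+\langle w_j,g_j\rangle\).  The first
term is at most \(\rho_j\|h_j\|_2\).  Apply \eqref{eq:threshold} to the second
term at level \(\theta\), and then to the sum over predictors at level
\(\gamma\):
\[
 \langle W,H\rangle\le\theta\|G\|_1+2\sum_j\rho_j\|h_j\|_2
 \le\theta\|G\|_1+2\gamma\|H\|_{2,1}+2R\|H\|_F.
\]
Since \(R\) does not depend on \(H\), it remains to show that
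\(\Pr(R^2>16s)\le\delta/2\).

Given the designs, \(w_{j,1},\ldots,w_{j,T}\) are independent centered normal
variables with variances \(\sigma_t^2f_t(\be_j)^2/n_t\le1\).  Each of them, and
also \(T^{-1/2}\sum_tw_{j,t}\), thus satisfies \(\E e^{\xi^2/4}\le\sqrt2\).
Using \(e^{x_+}\le1+e^x\),
\begin{equation}
\label{eq:mgf}
 \E e^{\rho_j^2/4}\le\sqrt2+\bigl(1+\sqrt2\,e^{-\theta^2/4}\bigr)^T
 \le\sqrt2+e^{r/s}\le3e^{r/s}.
\end{equation}
Since \(x_+\le2e^{x/4}\), we get
\(\E R^2\le6p\,e^{r/s-\gamma^2/4}\le6s\delta\).  Markov's inequality finishes
the proof.
\end{proof}

\section{PROOF OF THE DENSE UPPER BOUND}
\label{app:dense}

Without the group penalty, the task average \(a\) is unrestricted and must be
controlled by all tasks together.  This takes one more design bound, which we
prove after the theorem.  The notation and units are those of
Appendix~\ref{app:sparse}.

\begin{lemma}[Design bound with a dense average]
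\label{lem:pooled}
Under \eqref{eq:dense-sample}, with probability at least \(1-\delta/2\),
\eqref{eq:columns} holds and
\begin{equation}
\label{eq:pooled}
 \|H\|_F\le CF(H)\qquad\text{whenever}\qquad\|G\|_1\le12\sqrt r\,\|H\|_F.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:dense}}

\begin{proof}
Condition on designs satisfying Lemma~\ref{lem:pooled}.  Now \(\gamma=0\) and
\(\theta^2=\kappa\log(epT/r)\), so \(\theta\ge1\) and
\(\theta^2\ge4\log\{pT/(r\delta)\}\).

\paragraph{Step 1: Move the pooled noise into the target.}
Stack the blocks \(X^{(t)}/\sqrt{n_t}\) into a matrix \(U\) and the blocks
\(e^{(t)}/\sqrt{n_t}\) into a vector \(\varepsilon\), whose covariance is at
most \(C_1^{-2}I\).  Let \(\Pi\) be the orthogonal projection onto the range of
\(U\), choose \(a_0\) with \(Ua_0=\Pi\varepsilon\), and put
\(B^\circ=B^*+a_0\one^\top\in\Theta(p,r)\).

The variable \(C_1^2\|\Pi\varepsilon\|_2^2\) is a sum of at most \(p\) squares
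of centered normal variables with variance at most one.  By convexity,
\(\E\exp\{C_1^2\|\Pi\varepsilon\|_2^2/(4p)\}\le\sqrt2\).  Markov's inequality
and \eqref{eq:pooled}, applied to \(a_0\one^\top\), show that with probability
at least \(1-\delta/4\),
\begin{equation}
\label{eq:shift}
 \|B^\circ-B^*\|_F^2\le C\|\Pi\varepsilon\|_2^2\le Cp\log(e/\delta).
\end{equation}

\paragraph{Step 2: Threshold the remaining noise.}
The data also satisfy the regression equations with coefficients \(B^\circ\)
and errors \(e^{(t)}-X^{(t)}a_0\).  Being deterministic, \eqref{eq:basic} holds
for \(H=\widehat B-B^\circ\) with \(W\) replaced by the matrix \(W^\circ\) with
entries
\[
 w^\circ_{j,t}=z_{j,t}^\top(I-\Pi)\varepsilon.
\]
Here \(z_{j,t}\) is column \(j\) of \(U\) with every block except block \(t\)
set to zero.  By \eqref{eq:columns}, each entry is centered normal with
variance at most one.  Each row of \(W^\circ\) sums to zero, because
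\(\sum_tz_{j,t}\) lies in the range of \(U\).  Thus \eqref{eq:threshold} gives
\[
 \langle W^\circ,H\rangle=\langle W^\circ,G\rangle
 \le\theta\|G\|_1+R_\circ\|H\|_F,\qquad
 R_\circ^2=\sum_{j,t}\{(w^\circ_{j,t})^2-\theta^2\}_+.
\]
Since \(x_+\le2e^{x/4}\), we have
\(\E R_\circ^2\le2\sqrt2\,pTe^{-\theta^2/4}\le3r\delta\).  Hence
\(R_\circ\le4\sqrt r\) with probability at least \(1-\delta/4\).

\paragraph{Step 3: Apply the design bound.}
On this event, \eqref{eq:basic} becomes
\[
 \tfrac12F(H)^2+\theta\|G\|_1\le12\theta\sqrt r\,\|H\|_F.
\]
So \eqref{eq:pooled} applies, and
\(\|H\|_F^2\le CF(H)^2\le C\theta\sqrt r\,\|H\|_F\).  Therefore
\(\|H\|_F^2\le Cr\theta^2\).  Combine this with \eqref{eq:shift} and restore
the units.  None of the events involves \(B^*\), and their failure
probabilities sum to at most \(\delta\).
\end{proof}

\subsection{Proof of the Dense Design Bound}

\begin{proof}[Proof of Lemma~\ref{lem:pooled}]
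Let \(M\) be an integer to be chosen at the end, and put \(\eta=M^{-1/2}\).
The constant in \eqref{eq:dense-sample} may depend on \(M\), but the constants
\(C\) below do not.

\paragraph{Step 1: Fix the rounding points.}
Put \(\mathcal N_1=\sqrt{p/T}\,\mathcal V(p,Mp)\) and
\(\mathcal N_2=12\sqrt r\,\mathcal V(pT,Mr)\), regarding the elements of
\(\mathcal N_2\) as \(p\times T\) matrices.  The function \(x\log(epT/x)\)
increases on \((0,pT]\), and \(r\le kT\le pT\).  By \eqref{eq:count},
\[
 \log(|\mathcal N_1||\mathcal N_2|)\le3M\{p+Tk\log(ep/k)\}.
\]
Fix \(u\in\mathcal N_1\) and \(\Gamma\in\mathcal N_2\), and let
\(V=u\one^\top+\Gamma\).  Call task \(t\) \emph{bad} for \(V\) if
\(f_t(v^{(t)})<c_1\|v^{(t)}\|_2\).  We require that
\begin{equation}
\label{eq:pooled-events}
 F(u\one^\top)\le C_1\sqrt T\|u\|_2
 \quad\text{and}\quad\text{fewer than }T/M\text{ tasks are bad for }V.
\end{equation}
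Jensen's inequality gives \(\E\exp\{n\chi^2_{n_t}/(4n_t)\}\le2^{n/2}\).  By
independence of the tasks, the first requirement therefore fails with
probability at most \(2^{nT/2}e^{-3nT/2}\le e^{-nT}\).  By independence and
\eqref{eq:fixed-vector}, the second fails with probability at most
\(2^Te^{-nT/M}\).  The probability of a failure for some \((u,\Gamma)\) is at
most
\[
 2\exp\bigl[3M\{p+Tk\log(ep/k)\}+T-nT/M\bigr]\le\delta/4,
\]
by \eqref{eq:dense-sample}.  Assume there is no failure and that the event of
Lemma~\ref{lem:design} holds for \((k,M)\).

\paragraph{Step 2: Control the average.}
Let \(\|H\|_F=1\) and \(\|G\|_1\le12\sqrt r\), and note that
\(\|a\|_1\le\sqrt{p/T}\).  After rescaling, apply \eqref{eq:round} to \(a\)
with the matrices \(X^{(t)}/\sqrt{Tn_t}\) stacked, and to \(G\) with the
matrices \(X^{(t)}/\sqrt{n_t}\) placed block diagonally.  This produces
\(u\in\mathcal N_1\) and \(\Gamma\in\mathcal N_2\) such that
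\((a-u)\one^\top\) and \(G-\Gamma\) have size at most \(C\eta\) in both
\(\|\cdot\|_F\) and \(F\).  Let \(V=u\one^\top+\Gamma\).  Applying
Cauchy--Schwarz separately to the bad tasks and the other tasks gives
\[
 \sqrt T\|a\|_2\le\frac1{\sqrt T}\sum_t\|h^{(t)}\|_2
 \le\eta+\|H-V\|_F+\frac{F(V)}{c_1}\le C\{F(H)+\eta\}.
\]

\paragraph{Step 3: Control the centered part.}
By \eqref{eq:pooled-events} and Step~2,
\[
 F(G)\le F(H)+F(u\one^\top)+C\eta
 \le F(H)+C_1\sqrt T\|a\|_2+C\eta\le C\{F(H)+\eta\}.
\]
Moreover, \(\|G\|_{2,1}\le\min\{12\sqrt r,\sqrt p\}\le12\sqrt k\), so
\eqref{eq:design} gives \(\|G\|_F\le C\{F(H)+\eta\}\).  Consequently,
\[
 1=\|H\|_F\le\sqrt T\|a\|_2+\|G\|_F\le C\{F(H)+\eta\}.
\]
Choose \(M\), depending only on \((c_0,C_0)\), so that \(C\eta\le1/2\).
Then \eqref{eq:pooled} follows by homogeneity.
\end{proof}

\section{PROOF OF THE MINIMAX LOWER BOUND}
\label{app:lower}

Both terms of the rate come from one statement about sparse combinations of
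orthonormal matrices.

\begin{lemma}[One spike in each block]
\label{lem:blocks}
In the model of Theorem~\ref{thm:lower}, let \(E_1,\ldots,E_N\) be orthonormal
in the Frobenius inner product, and let \(1\le k\le N\).  If \(\Theta\)
contains every linear combination of \(k\) of these matrices, then every
estimator satisfies
\[
 \sup_{B\in\Theta}\E_B\|\widetilde B-B\|_F^2
 \ge\frac{\sigma^2}{256\,n}\,k\log(eN/k).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
A combination of \(s\) of the \(p\) matrices \(\be_j\one^\top/\sqrt T\) has at
most \(s\) nonzero rows and no exceptions.  A combination of \(r\) of the
\(sT\) matrices \(\be_j\be_t^\top\) with \(j\le s\) has at most \(s\) nonzero
rows and at most \(r\) exceptions, since
\(\min_c\|b_j-c\one\|_0\le\|b_j\|_0\).  Thus Lemma~\ref{lem:blocks} applies to
\(\Theta(s,r)\) with \((N,k)=(p,s)\) and with \((N,k)=(sT,r)\).  Average the
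two bounds.
\end{proof}

\subsection{Proof of the Block Bound}

We use Fano's inequality \citep[Section~2.10]{cover2006elements} in its usual
testing form.  Suppose an index is uniform on \(L\ge2\) values, the data have
law \(P_i\) when the index is \(i\), and \(D_{\rm KL}(P_i\|Q)\le D\) for all
\(i\) and some law \(Q\).  Then every guess of the index is wrong with
probability at least \(1-(D+\log2)/\log L\).

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Form \(k\) disjoint blocks of \(m=\lfloor N/k\rfloor\) indices, and put
\(\mu^2=\sigma^2\log(4m)/(8n)\).  Independently for each block \(\ell\), draw
\(B_\ell\) uniformly from the \(4m\) matrices \(\pm\mu E_i,\pm2\mu E_i\) with
\(i\) in that block.  These candidates are at least \(\mu\) apart, and
\(B=\sum_\ell B_\ell\) lies in \(\Theta\).

Fix \(\ell\) and condition on the other blocks.  Since
\(\E X^{(t)\top}X^{(t)}=nI_p\), the laws of the data satisfy
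\[
 D_{\rm KL}(P_B\|P_{B-B_\ell})=\frac{n\|B_\ell\|_F^2}{2\sigma^2}
 \le\frac14\log(4m).
\]
Because \(4m\ge4\), every guess of \(B_\ell\) is wrong with probability at
least \(1/4\).  Let \(\widetilde B_\ell\) be the projection of
\(\widetilde B\) onto the span of block \(\ell\), and guess the candidate
nearest to it.  A wrong guess forces
\(\|\widetilde B_\ell-B_\ell\|_F\ge\mu/2\).  The block spans are orthogonal, so
averaging over the prior and the data gives
\[
 \E\|\widetilde B-B\|_F^2\ge\sum_\ell\E\|\widetilde B_\ell-B_\ell\|_F^2
 \ge\frac{k\mu^2}{16}=\frac{\sigma^2k\log(4m)}{128\,n}.
\]
Finally, \(4m\ge\max\{4,2N/k\}\) implies \((4m)^2\ge eN/k\).
\end{proof}

\end{document}
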